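# The Optimal Constant of Scale-Free Online Learning on Domains of Given Diameter Is π/√8

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex domain of Euclidean diameter $D$, adaptive gradient descent has regret at most $\sqrt2\,D\sqrt{V_T}$, where $V_T$ is the sum of the squared loss norms. It needs neither the horizon nor the scale of the losses. Orseau and Hutter reduced the leading factor to $1$, at the price of an additive term proportional to the largest loss. We show that without an additive term the best possible factor is exactly $\pi/\sqrt8\approx1.1107$. An explicit algorithm attains it on every domain, and no algorithm attains a smaller one on all regular simplices. In particular, the additive term of Orseau and Hutter cannot be removed, already in dimension five, although its coefficient can be reduced from $2.71$ to $0.42$. The main tool characterizes, for any norm and any compact convex domain, all attainable regret bounds of the form $b(u)\sqrt{V_T}$, where $u$ is the comparator. We also obtain a sharp martingale inequality with constant $\pi/2$.

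## 1 INTRODUCTION

Online linear optimization is played on a compact convex set $\mathcal X\subset\mathbb R^N$. In round $t$ a learner picks $x_t\in\mathcal X$, then sees a vector $\ell_t\in\mathbb R^N$ and pays $\langle x_t,\ell_t\rangle$. Its regret against $u\in\mathcal X$ is $\mathcal R_T(u)=\sum_{t\le T}\langle x_t-u,\ell_t\rangle$. Convex losses reduce to this case by taking subgradients. The basic adaptive guarantee is

$$
\mathcal R_T(u)\le c\sqrt{V_T},\qquad V_T=\sum_{t\le T}\|\ell_t\|_2^2, \tag{1}
$$

for all $T$, all $u\in\mathcal X$ and all loss sequences, with no prior bound on the losses. Let $c(\mathcal X)$ be the infimum of the constants $c$ that some learner attains.

If $\mathcal X$ has diameter $D$, gradient descent with an adaptive learning rate shows that $c(\mathcal X)\le\sqrt2D$ (McMahan and Streeter, 2010; Duchi et al., 2011). In terms of the radius $r$ of the smallest enclosing ball, the sharp bound is $2r$ (Osękowski, 2005, in martingale form; Grand-Clément et al., 2026). This settles centrally symmetric domains, for which $2r=D$. In general $r$ can be almost $D/\sqrt2$, and then both bounds give $\sqrt2D$. These results leave the optimal multiple of $D$ between $1$ and $\sqrt2$.

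Orseau and Hutter (2021, Appendix C) come close to the lower end. Their isoGD algorithm is centered at the center of the enclosing ball, and it skips updates on unexpectedly large losses. Using Jung's theorem they prove

$$
\mathcal R_T(u)\le D\sqrt{V_T}+\Big(2+\tfrac1{\sqrt2}\Big)D\max_{t\le T}\|\ell_t\|_2 . \tag{2}
$$

The second term pays for the skipped updates and for a learning rate that lags by one round. If a better algorithm could avoid this term, the optimal multiple would be $1$.

We show that the term is unavoidable, and we find the optimal multiple. For every domain,

$$
\boxed{\ \frac\pi2\,r\ \le\ c(\mathcal X)\ \le\ \frac{\pi}{2}\cdot\frac{D}{\sqrt2}\ } \tag{3}
$$

The ratio of the two sides tends to $1$ for regular simplices of growing dimension, so $\sup_{\mathcal X}c(\mathcal X)/D=\pi/\sqrt8$. The upper bound is attained by Follow The Regularized Leader (FTRL). Its regularizer is an arcsine transform of the largest variance that a distribution on $\mathcal X$ can have, given its mean.

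Section 3 develops the tools, which hold for any norm. The worst-case normalized regret of any learner, viewed as a function of the comparator, satisfies a simple pointwise inequality. Conversely, FTRL attains every convex function that satisfies this inequality. Section 4 uses the inequality to prove both sides of (3), and then returns to the additive term in (2). Earlier work is discussed further in Section 5.

## 2 NOTATION AND BACKGROUND

The domain $\mathcal X\subset\mathbb R^N$ is compact and convex, and has at least two points. In Section 3, $\|\cdot\|$ is any norm and $\|\cdot\|_*$ is its dual. In Section 4 both are Euclidean. We write $(a)_+=\max\{a,0\}$ and

$$
\ell_{1:t}=\sum_{s\le t}\ell_s,\qquad V_t=\sum_{s\le t}\|\ell_s\|_*^2,\qquad L_t=\max_{s\le t}\|\ell_s\|_* ,
$$

all three being $0$ for $t=0$.

A *history* is a finite sequence of loss vectors, and a *learner* maps histories to $\mathcal X$. An *improper* learner maps them to $\mathbb R^N$. Our lower bounds also cover the expected regret of randomized learners, since on a fixed sequence it equals the regret of the mean predictions.

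In the Euclidean case, $\Pi$ is the projection onto $\mathcal X$, and $z$ and $r$ are the center and radius of the smallest ball containing $\mathcal X$. We use two classical facts. First, the center is a convex combination of contact points:

$$
z=\sum_j p_jy_j,\qquad y_j\in\mathcal X,\qquad \|y_j-z\|=r . \tag{4}
$$

Second, $r\le D\sqrt{N/(2N+2)}$, with equality for the regular simplex with $N+1$ vertices (Jung, 1901).

## 3 GENERAL THEORY

We introduce a condition on regularizers and show that it is sufficient, then necessary, for a regret bound. We then give a way to construct regularizers that satisfy it.

### 3.1 Admissible Regularizers

For a convex function $\psi:\mathcal X\to\mathbb R$, define its tangent at $x$, evaluated at $u$, by

$$
\psi_x(u)=\psi(x)+\lim_{\lambda\downarrow0}\frac{\psi(x+\lambda(u-x))-\psi(x)}{\lambda}\ \in[-\infty,\psi(u)] .
$$

If $\psi$ is differentiable, this is $\psi(x)+\langle\nabla\psi(x),u-x\rangle$.

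**Definition 1 (Admissibility).** A convex, lower semicontinuous function $\psi:\mathcal X\to[0,\infty)$ is *admissible* if

$$
\big(\psi_x(u)\big)_+^2+\|u-x\|^2\le\psi(u)^2\qquad\text{for all }x,u\in\mathcal X . \tag{5}
$$

Admissibility is preserved when $\mathcal X$ and $\psi$ are rescaled by the same factor. We use an admissible $\psi$ as the regularizer of FTRL, with the learning rate of SOLO FTRL (Orabona and Pál, 2018).

```
def FTRL(X, ψ):
  θ = 0; V = 0
  for t = 1, 2, ...:
    x_t = argmin over x in X of <x, θ> + sqrt(V) * ψ(x)
    predict x_t; observe ℓ_t
    θ = θ + ℓ_t
    V = V + ||ℓ_t||_*^2
```
*Algorithm 1. While $V=0$, any fixed point of $\mathcal X$ may be played. Multiplying all losses by a positive constant does not change the predictions.*

**Theorem 2 (Sufficiency).** If $\psi$ is admissible, Algorithm 1 satisfies $\mathcal R_T(u)\le\psi(u)\sqrt{V_T}$ for all $T$, all $u\in\mathcal X$ and all losses.

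*Proof.* Let $\Phi_t=\min_{u\in\mathcal X}\{\langle u,\ell_{1:t}\rangle+\sqrt{V_t}\,\psi(u)\}$, so that $\Phi_0=0$. Fix $t$ and $u$, and put $d=\|u-x_t\|$. By (5), $d\le\psi(u)$.

The point $x_t$ attains $\Phi_{t-1}$, so the derivative of that objective at $x_t$ in the direction $u-x_t$ is nonnegative. If $V_{t-1}>0$, this and (5) give

$$
\Phi_{t-1}\le\langle u,\ell_{1:t-1}\rangle+\sqrt{V_{t-1}}\,\psi_{x_t}(u)
\le\langle u,\ell_{1:t-1}\rangle+\sqrt{V_{t-1}}\sqrt{\psi(u)^2-d^2}.
$$

If $V_{t-1}=0$, the first and last expressions are both zero. Now add $\langle x_t,\ell_t\rangle\le\langle u,\ell_t\rangle+d\|\ell_t\|_*$ and apply Cauchy–Schwarz in $\mathbb R^2$:

$$
\begin{aligned}
\Phi_{t-1}+\langle x_t,\ell_t\rangle
&\le\langle u,\ell_{1:t}\rangle+\sqrt{V_{t-1}}\sqrt{\psi(u)^2-d^2}+\|\ell_t\|_*\,d\\
&\le\langle u,\ell_{1:t}\rangle+\sqrt{V_t}\,\psi(u).
\end{aligned}
$$

Minimizing over $u$ gives $\langle x_t,\ell_t\rangle\le\Phi_t-\Phi_{t-1}$. The total loss is therefore at most $\Phi_T$, which proves the claim. ∎

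The proof treats small and arbitrarily large losses alike, so no update has to be skipped or clipped.

**Example 3 (The known bound $2r$).** Take the Euclidean norm, and normalize so that $z=0$ and $r=1$. Let $\psi(u)=(3+\|u\|^2)/2$ and $d=\|u-x\|$. Then $\psi_x(u)=\psi(u)-d^2/2$, so (5) follows from $1+d^2/4\le\psi(u)$. This holds because $d^2\le2+2\|u\|^2$. Hence $c(\mathcal X)\le2r$.

### 3.2 The Profile of a Learner

Fix a learner, possibly improper. For a history $h$, let $\mathcal R_h(u)$ be the learner's regret on $h$, and let $V_h$ be the sum of the squared dual norms of the losses in $h$. The *profile* of the learner is

$$
\psi(u)=\sup_{h:\,V_h>0}a_h(u),\qquad\text{where}\quad a_h(u)=\frac{\mathcal R_h(u)}{\sqrt{V_h}} .
$$

The key observation is that after a history that is nearly worst for a comparator $y$, the learner has to play close to $y$.

**Theorem 4 (Necessity).** If the profile of a learner is finite on $\mathcal X$, then it is admissible.

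*Proof.* Each $a_h$ is affine, so $\psi$ is convex and lower semicontinuous. The one-round histories $(\ell)$ and $(-\ell)$ show that $\psi\ge0$.

Let $x_h$ be the prediction that follows $h$. Given $u\in\mathcal X$ and $g\ge0$, append to $h$ a loss $\ell$ with $\|\ell\|_*=g$ and $\langle x_h-u,\ell\rangle=g\|x_h-u\|$. By the definition of the profile,

$$
\frac{\sqrt{V_h}\,a_h(u)+g\|x_h-u\|}{\sqrt{V_h+g^2}}\le\psi(u).
$$

If $a_h(u)>0$, choose $g=\sqrt{V_h}\,\|x_h-u\|/a_h(u)$. Otherwise let $g\to\infty$. In both cases we obtain

$$
(a_h(u))_+^2+\|x_h-u\|^2\le\psi(u)^2 . \tag{6}
$$

Now fix $x,u\in\mathcal X$ and $\lambda\in(0,1)$, and let $y=(1-\lambda)x+\lambda u$. Choose histories $h_k$ with $a_{h_k}(y)\to\psi(y)$. Inequality (6) at the point $y$ forces $x_{h_k}\to y$. Inequality (6) at the point $u$ then gives $\|u-y\|\le\psi(u)$ and

$$
\limsup_k a_{h_k}(u)\le\sqrt{\psi(u)^2-\|u-y\|^2}.
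$$

Since $a_{h_k}(y)=(1-\lambda)a_{h_k}(x)+\lambda a_{h_k}(u)$ and $a_{h_k}(x)\le\psi(x)$, it follows that

$$
\psi(x)+\frac{\psi(y)-\psi(x)}\lambda\le\sqrt{\psi(u)^2-(1-\lambda)^2\|u-x\|^2}.
$$

Letting $\lambda\downarrow0$ proves (5). ∎

Theorems 2 and 4 together give the characterization.

**Corollary 5.** Let $b:\mathcal X\to\mathbb R$. Some learner guarantees $\mathcal R_T(u)\le b(u)\sqrt{V_T}$ for all $T$, $u$ and losses if and only if $b\ge\psi$ for an admissible $\psi$. In particular,

$$
c(\mathcal X)=\inf_{\psi\text{ admissible}}\ \sup_{u\in\mathcal X}\psi(u).
$$

Allowing improper learners changes neither statement.

**Example 6 (One large loss).** Condition (5) implies $\psi(u)\ge\sup_{x\in\mathcal X}\|u-x\|$, so $c(\mathcal X)\ge D$. Theorem 4 does not use compactness, so on an unbounded domain no bound $b(u)\sqrt{V_T}$ is attainable. Mhammedi and Koolen (2020) give quantitative lower bounds for that setting.

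**Remark 7 (Knowing the horizon).** Let $c<c(\mathcal X)$. Then there is a horizon $T$ for which no learner, even one that is told $T$, has regret at most $c\sqrt{V_T}$ plus a constant.

Suppose otherwise. By padding with zero losses, and multiplying the losses by a large factor before passing them to the learner, we get for each $T$ a learner with $\mathcal R_t(u)\le c\sqrt{V_t}+1/T$ for all $t\le T$. The sets of such learners are nonempty, nested and closed in the compact product space $\mathcal X^{\text{histories}}$. A learner in their intersection satisfies (1), a contradiction.

### 3.3 The Arcsine Transform

For $v\in[0,1]$ define

$$
G(v)=\sqrt{1-v}+\sqrt v\,\arcsin\sqrt v .
$$

Its derivative is $G'(v)=\arcsin(\sqrt v)/(2\sqrt v)$, which increases from $1/2$ to $\pi/4$. So $G$ is increasing, convex and continuously differentiable on $[0,1]$, with $G(0)=1$ and $G(1)=\pi/2$. Moreover,

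$$
G(v)-2vG'(v)=\sqrt{1-v},\qquad G(v)^2\ge(1+v/2)^2\ge1+v . \tag{7}
$$

**Lemma 8 (Arcsine transform).** Let $\rho>0$, and let $q:\mathcal X\to[0,1]$ be lower semicontinuous. Suppose that for all $x,u\in\mathcal X$ and $\lambda\in[0,1]$, with $w=\|u-x\|^2/\rho^2$:

- (i) $q((1-\lambda)x+\lambda u)\le(1-\lambda)q(x)+\lambda q(u)-\lambda(1-\lambda)w$;
- (ii) $w\le q(x)+q(u)$.

Then $\psi=\rho\,G\circ q$ is admissible, and $\psi\le\pi\rho/2$.

*Proof.* Rescale so that $\rho=1$. The properties of $G$ make $\psi$ convex, lower semicontinuous and at most $\pi/2$.

Fix $x$ and $u$, and write $\alpha=q(x)$ and $\beta=q(u)$. The right side of (i) lies in $[0,1]$. Apply $G$ to both sides of (i) and differentiate at $\lambda=0$, where they agree. This gives

$$
\psi_x(u)\le G(\alpha)+G'(\alpha)(\beta-\alpha-w).
$$

It therefore suffices to show that $H(w)\le G(\beta)^2$, where

$$
H(s)=\big(G(\alpha)+G'(\alpha)(\beta-\alpha-s)\big)_+^2+s .
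$$

The function $H$ is convex, and $w\in[0,\alpha+\beta]$ by (ii), so we only need to check the two endpoints. Convexity of $G$ gives $H(0)\le G(\beta)^2$. By (7),

$$
H(\alpha+\beta)=(1-\alpha)+(\alpha+\beta)=1+\beta\le G(\beta)^2 . \qquad∎
$$

## 4 APPLICATIONS

From now on the norm is Euclidean. We start with the lower bound, which also explains where $G$ comes from.

### 4.1 A Lower Bound on Every Domain

**Theorem 9.** Let $\psi$ be admissible, and let $p_j,y_j$ be as in (4). For every $\lambda\in[0,1]$,

$$
\sum_jp_j\,\psi\big(z+\lambda(y_j-z)\big)\ \ge\ r\,G(\lambda^2).
$$

In particular, $c(\mathcal X)\ge\pi r/2$.

*Proof.* Translate and rescale so that $z=0$ and $r=1$. Put $a=\psi(0)$ and $f(\lambda)=\sum_jp_j\psi(\lambda y_j)$. Condition (5) with $u=0$ and $x=y_j$ gives $a\ge1$, which settles the case $\lambda=0$.

The function $f$ is convex and $f(0)=a$. Since $\sum_jp_jy_j=0$, Jensen's inequality gives $f\ge a$. Hence

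$$
\varphi(\lambda)=\frac{f(\lambda)-a}{\lambda}
$$

is nonnegative and nondecreasing on $(0,1]$.

Apply (5) with $u=0$ and $x=\lambda y_j$, in the form $\psi_{\lambda y_j}(0)\le\sqrt{a^2-\lambda^2}$, and average over $j$. Writing $f'$ for the left derivative, we get

$$
f(\lambda)-\lambda f'(\lambda)\le\sqrt{a^2-\lambda^2}. \tag{8}
$$

Thus $\varphi'(\lambda)\ge(a-\sqrt{a^2-\lambda^2})/\lambda^2$ almost everywhere. As $\varphi$ is nonnegative and nondecreasing,

$$
\varphi(\lambda)\ge\int_0^\lambda\frac{a-\sqrt{a^2-s^2}}{s^2}\,ds
=\frac{\sqrt{a^2-\lambda^2}-a}{\lambda}+\arcsin\frac\lambda a .
$$

Equivalently,

$$
f(\lambda)\ge\sqrt{a^2-\lambda^2}+\lambda\arcsin(\lambda/a).
$$

The derivative of the right side with respect to $a$ is $\sqrt{a^2-\lambda^2}/a\ge0$. So the right side is at least its value at $a=1$, which is $G(\lambda^2)$.

Taking $\lambda=1$ gives $\max_j\psi(y_j)\ge\pi/2$, and Corollary 5 completes the proof. ∎

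The function $\lambda\mapsto G(\lambda^2)$ satisfies (8) with equality when $a=1$. This is the first identity in (7).

### 4.2 The Variance Regularizer

For a matching upper bound we need a function $q$ that satisfies Lemma 8 with $\rho=D/\sqrt2$. The squared distance to the center does not work, because two points on opposite sides of the center violate (ii). Instead, define

$$
\sigma^2(x)=\max\big\{\mathbb E\|Y-x\|^2:\ Y\in\mathcal X\text{ almost surely},\ \mathbb EY=x\big\},
\qquad q(x)=1-\frac{2\sigma^2(x)}{D^2}. \tag{9}
$$

**Lemma 10.** The function $q$ in (9) satisfies the assumptions of Lemma 8 with $\rho=D/\sqrt2$.

*Proof.* The probability measures on $\mathcal X$ form a weakly compact set, on which the mean and the variance are continuous. So the maximum in (9) is attained, $\sigma^2$ is upper semicontinuous, and $q$ is lower semicontinuous.

The function $\sigma^2(x)+\|x\|^2$ is the largest second moment of a distribution on $\mathcal X$ with mean $x$. Mixing distributions shows that it is concave. Hence $q-\|\cdot\|^2/\rho^2$ is convex, which is (i).

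Let $Y$ and $Y'$ be independent maximizers in (9) for $x$ and $u$. Then

$$
D^2\ge\mathbb E\|Y-Y'\|^2=\sigma^2(x)+\sigma^2(u)+\|x-u\|^2 .
$$

Dividing by $\rho^2=D^2/2$ gives (ii). The case $u=x$ gives $q\ge0$, and $\sigma^2\ge0$ gives $q\le1$. ∎

Let *arcFTRL* be Algorithm 1 with $\psi=(D/\sqrt2)\,G\circ q$.

**Theorem 11 (The optimal constant).** On every domain of diameter $D$, for all $T$, all $u\in\mathcal X$ and all losses, arcFTRL satisfies

$$
\mathcal R_T(u)\le\frac D{\sqrt2}\,G(q(u))\sqrt{V_T}\ \le\ \frac{\pi}{\sqrt8}\,D\sqrt{V_T}.
$$

Conversely, on the regular simplex with $N+1$ vertices,

$$
c(\mathcal X)\ge\frac\pi{\sqrt8}\,D\sqrt{\frac N{N+1}} .
$$

Hence the supremum of $c(\mathcal X)/D$ over all domains and dimensions is $\pi/\sqrt8$.

*Proof.* The upper bound follows from Lemma 10, Lemma 8 and Theorem 2. The lower bound is Theorem 9 with $r=D\sqrt{N/(2N+2)}$. ∎

Together with Examples 3 and 6, we now have

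$$
\max\Big\{D,\ \frac\pi2r\Big\}\le c(\mathcal X)\le\min\Big\{2r,\ \frac\pi{\sqrt8}D\Big\}.
$$

So the constant of arcFTRL is also within $11.1\%$ of the optimum on each individual domain.

**Example 12 (Probability simplex).** On the probability simplex with $n\ge2$ coordinates, $D=\sqrt2$ and $\sigma^2(x)=1-\|x\|^2$. The regularizer is

$$
\psi(x)=\sqrt{1-\|x\|^2}+\|x\|\arcsin\|x\| ,
$$

and the regret is at most $\frac\pi2\sqrt{V_T}$.

At the comparators $z+\lambda(e_j-z)$, the guarantee is $G\big(\lambda^2+(1-\lambda^2)/n\big)\sqrt{V_T}$. By Theorems 4 and 9, no learner with a finite profile can have a factor below $\sqrt{1-1/n}\,G(\lambda^2)$ at all $n$ of these points. As $n\to\infty$, arcFTRL is therefore optimal for every $\lambda$ simultaneously.

### 4.3 Computing the Predictions

Suppose that $\mathcal X$ is the convex hull of a subset of a sphere with center $o$ and radius $r_0$. Simplices, all $0/1$ polytopes and the set of density matrices have this form. Then

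$$
\sigma^2(x)=r_0^2-\|x-o\|^2 .
$$

Indeed, no distribution on $\mathcal X$ with mean $x$ has a larger variance, and one supported on the sphere attains it.

For $V_{t-1}>0$, define

$$
x(\kappa)=\Pi\Big(o-\frac{\kappa D}{\sqrt{2V_{t-1}}}\,\ell_{1:t-1}\Big).
$$

The first-order optimality condition of Algorithm 1 says that $x_t=x(\kappa)$, where

$$
\kappa=\frac1{2G'\big(q(x(\kappa))\big)} . \tag{10}
$$

The distance $\|x(\kappa)-o\|$ is continuous and nondecreasing in $\kappa$, since $x(\kappa)$ minimizes a linear function plus a multiple of $\|x-o\|^2/\kappa$. So the right side of (10) is continuous and nonincreasing, with values in $[2/\pi,1]$. The equation has a unique solution in that interval, which is an *isopoint* in the terminology of Orseau and Hutter (2021).

On these domains, arcFTRL is therefore lazy gradient descent with an implicitly tuned learning rate. Bisection finds $\kappa$ to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ projections.

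If $\mathcal X$ is the convex hull of $m$ arbitrary points, the maximum in (9) may be restricted to distributions on those points. Each prediction is then a convex program in $m$ weights, because the variance is concave in the weights. We make no efficiency claim for a domain given only by a projection oracle.

### 4.4 isoGD Revisited

We can now say how far the additive term in (2) can be reduced.

**Theorem 13.** Consider guarantees of the form $\mathcal R_T(u)\le D\big(A\sqrt{V_T}+BL_T\big)$ with $A,B\ge0$.

- (a) If such a guarantee is attainable on every domain, then $A+B\ge\pi/\sqrt8$. The pair $(A,B)=(1,0)$ is already unattainable on the regular simplex in $\mathbb R^5$.
- (b) The pair $(1,\sqrt2-1)$ is attainable on every domain.
- (c) Given $z$ and $r$, the pair $(1,1/\sqrt2)$ is attainable with one projection and $O(N)$ other operations per round.

*Proof of (a).* Since $L_T\le\sqrt{V_T}$, the guarantee implies $c(\mathcal X)\le(A+B)D$. Apply Theorem 11. For $N=5$ its lower bound exceeds $1.01D$. ∎

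Parts (b) and (c) are proved in Appendix A. At leading factor $1$, the best additive coefficient thus lies between $0.11$ and $0.42$, compared with $2.71$ in (2).

### 4.5 A Sharp Martingale Inequality

In this section, martingales start at $0$ and take finitely many values in $\mathbb R^N$. Let $S_T=(\sum_{t\le T}\|M_t-M_{t-1}\|^2)^{1/2}$ be the square function, and let $h_{\mathcal X}(m)=\max_{u\in\mathcal X}\langle u,m\rangle$.

**Theorem 14.** The smallest $c$ such that $\mathbb E\,h_{\mathcal X}(M_T)\le c\,\mathbb ES_T$ for all martingales is $c(\mathcal X)$. In particular,

$$
\mathbb E\max_{i\le N}M_{i,T}\le\frac\pi2\,\mathbb ES_T ,
$$

and $\pi/2$ is the best constant that is independent of $N$.

*Proof.* Run a learner that satisfies (1) on the losses $\ell_t=M_{t-1}-M_t$. Its expected total loss is zero, so (1) gives the martingale inequality.

For the converse we use Burkholder's method (see Foster et al., 2018). Assume that the martingale inequality holds with constant $c$, which is necessarily nonnegative. Define

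$$
U(m,v)=\sup_{T,M}\ \mathbb E\Big[h_{\mathcal X}(m+M_T)-c\sqrt{v+S_T^2}\Big].
$$

The zero martingale and the subadditivity of $h_{\mathcal X}$ give

$$
h_{\mathcal X}(m)-c\sqrt v\le U(m,v)\le h_{\mathcal X}(m).
$$

Concatenating martingales shows that $\mathbb E\,U(m+\xi,v+\|\xi\|^2)\le U(m,v)$ for every finitely supported $\xi$ with mean zero. The concave envelope of $\xi\mapsto U(m+\xi,v+\|\xi\|^2)$ therefore equals $U(m,v)$ at $0$. It is then finite on $\mathbb R^N$, so it has a supergradient $x(m,v)$ at $0$.

The improper learner $x_t=x(-\ell_{1:t-1},V_{t-1})$ satisfies

$$
\langle x_t,\ell_t\rangle\le U(-\ell_{1:t-1},V_{t-1})-U(-\ell_{1:t},V_t).
$$

Summing over $t$ and using $U(0,0)=0$ proves (1). Corollary 5 then gives $c(\mathcal X)\le c$. The last claim is Theorem 11 applied to the probability simplex. ∎

## 5 RELATED WORK

**Diameter and radius.** The use of Jung's theorem in (2) is the starting point of this paper. For the radius, Osękowski (2005) proved the sharp inequality $\mathbb E\|M_T\|\le2\,\mathbb ES_T$ for martingales in a Hilbert space. This is the case of a ball in Theorem 14. Grand-Clément et al. (2026) obtain a radius-based regret bound with constant $2$, and show on an interval that this constant is optimal. Examples 3 and 6 recover these values, and we do not claim them as new. To our knowledge, both inequalities in (3) are new.

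**Known horizon or known scale.** When bounds $G_t$ on the loss norms and the horizon are given in advance, the minimax regret on a ball of dimension at least three is $r(\sum_tG_t^2)^{1/2}$ (Abernethy et al., 2008). Meunier and Hendrickx (2026) find the exact value in terms of $D$ for projected span methods, with a known horizon and an adversarial starting point. Harvey et al. (2020) find the optimal anytime constant for two experts with bounded losses. All of these results assume a known scale, which (1) does not.

**Universality of FTRL.** Srebro et al. (2011) and Gatmiry et al. (2024) show that Mirror Descent and FTRL, with suitable regularizers, come within logarithmic or constant factors of the minimax regret. Foster et al. (2018) derive algorithms from martingale inequalities through Burkholder functions. Corollary 5 is in the same spirit. For bounds of the form $b(u)\sqrt{V_T}$ it loses no constant, and it identifies the regularizer with the learner's own profile.

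**Variance and diameter.** Lim and McCann (2022) study the largest variance of a distribution on a compact set with a given mean, and relate it to Jung's theorem. Here that quantity is used to build a regularizer.

## 6 CONCLUSION

The best scale-free guarantee of the form $cD\sqrt{V_T}$ that holds on all convex domains has $c=\pi/\sqrt8$. A leading factor of $1$, as in the bound of Orseau and Hutter, therefore requires an additive term.

Three questions remain open. In a fixed dimension $N\ge2$ we determine the optimal factor only up to the ratio $\sqrt{1+1/N}$. We do not determine the full trade-off between $A$ and $B$ in Theorem 13. Finally, we do not know whether the factor $\pi/\sqrt8$ can be attained efficiently on general domains.

## A THE ADDITIVE TERM: DETAILED PROOF

Parts (b) and (c) of Theorem 13 are two instances of the following lemma.

**Lemma 15.** Let $q:\mathcal X\to[0,1]$ be lower semicontinuous and satisfy condition (i) of Lemma 8. Let $k\ge1$ be such that $\|u-x\|\le k\rho(1+q(u))$ for all $x,u\in\mathcal X$. Define

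$$
\Delta_t=\sqrt{V_t/2}+\big(k-1/\sqrt2\big)L_t ,
$$

and let $x_t$ minimize $\langle x,\ell_{1:t-1}\rangle+\rho\Delta_{t-1}q(x)$ over $\mathcal X$. Then $\mathcal R_T(u)\le2\rho\Delta_T$.

*Proof.* Rescale so that $\rho=1$, and let

$$
\Phi_t=\min_{u\in\mathcal X}\{\langle u,\ell_{1:t}\rangle+\Delta_t(1+q(u))\}.
$$

Fix $t$, and abbreviate $g=\|\ell_t\|$, $\Delta=\Delta_{t-1}$, $V=V_{t-1}$, $L=L_{t-1}$ and $\delta=\Delta_t-\Delta\ge0$. We first show that

$$
gd-\Delta d^2\le\delta\qquad\text{for all }d\in[0,k]. \tag{11}
$$

Note that $\Delta_t\ge kg$. If $g\ge2k\Delta$, the left side of (11) is largest at $d=k$, where it equals $kg-k^2\Delta\le\delta$.

Otherwise $\Delta>0$, and it suffices to prove $\delta\ge g^2/(4\Delta)$. For $g\le L$ we have $\sqrt{V+g^2}\le\sqrt V+L/2$, because $L\le\sqrt V$. Hence

$$
\delta=\frac{g^2}{\sqrt2\,\big(\sqrt{V+g^2}+\sqrt V\big)}
\ge\frac{g^2}{4\big(\sqrt{V/2}+L/(4\sqrt2)\big)}\ge\frac{g^2}{4\Delta},
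$$

where the last step uses $1/(4\sqrt2)\le1-1/\sqrt2$.

For $L\le g\le2k\Delta$, the quantity $\delta-g^2/(4\Delta)$ is a concave function of $g^2$. We have just seen that it is nonnegative at $g=L$. At $g=2k\Delta$ it is at least $2k^2\Delta-\Delta-k^2\Delta\ge0$. This proves (11).

Now let $u\in\mathcal X$ and $d=\|u-x_t\|$. If $d>k$, then (11) and the assumption on $k$ give

$$
gd-\Delta d^2\le\frac dk\,(gk-\Delta k^2)\le\frac dk\,\delta\le(1+q(u))\,\delta .
$$

If $d\le k$, the same bound follows directly from (11).

By (i) and the optimality of $x_t$, we have $\langle u,\ell_{1:t-1}\rangle+\Delta(1+q(u))\ge\Phi_{t-1}+\Delta d^2$. Therefore

$$
\begin{aligned}
\langle u,\ell_{1:t}\rangle+\Delta_t(1+q(u))
&\ge\Phi_{t-1}+\langle x_t,\ell_t\rangle+\Delta d^2-gd+(1+q(u))\,\delta\\
&\ge\Phi_{t-1}+\langle x_t,\ell_t\rangle .
\end{aligned}
$$

Minimizing over $u$ and summing over $t$ gives $\mathcal R_T(u)\le\Delta_T(1+q(u))\le2\Delta_T$. ∎

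*Proof of Theorem 13(b).* Take $q$ from (9) and $\rho=D/\sqrt2$. Condition (ii) gives $\|u-x\|/\rho\le\sqrt{1+q(u)}\le1+q(u)$, so we may take $k=1$. Then

$$
2\rho\Delta_T=D\big(\sqrt{V_T}+(\sqrt2-1)L_T\big). \qquad∎
$$

*Proof of Theorem 13(c).* Take $\rho=r$ and $q(x)=\|x-z\|^2/r^2$. With $s=\|u-z\|/r$ we have

$$
\frac{\|u-x\|}{r}\le1+s\le\frac{1+\sqrt2}2\,(1+s^2),
$$

so we may take $k=(1+\sqrt2)/2$. The prediction is $x_t=\Pi\big(z-r\,\ell_{1:t-1}/(2\Delta_{t-1})\big)$, with $x_t=z$ while $\Delta_{t-1}=0$. By Jung's theorem,

$$
2\rho\Delta_T=r\big(\sqrt{2V_T}+L_T\big)\le D\big(\sqrt{V_T}+L_T/\sqrt2\big). \qquad∎
$$
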